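\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\sig}{\sigma}
\newcommand{\lam}{\lambda}
\newcommand{\vp}{\varphi}
\newcommand{\p}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcg}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\title[On estimation of the index in stable regression]
{On estimation of the index in stable regression with arbitrary location, scale and skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well the index $\al$ of $n$ independent stable observations can be estimated when every observation has its own unknown location, scale and skewness, subject only to boundedness. The minimax rate is $n^{-1/2}\exp\{(1+o(1))\sqrt{(\al/2)\log n}\}$. It is attained by a moment-type estimator that fits no regression function and evaluates no stable density. If the noise is known to be symmetric, the exponent is divided by $\sqrt2$. The local difficulty of the problem depends on the arithmetic nature of the index. For testing a given value of $\al$, the same rate is optimal at every non-Liouville irrational and at $\al=1$, whereas at a reduced fraction $\al=p/q\ne1$ the optimal rate is exactly $n^{-1/2}(\log n)^{p-(\al\wedge1)/2}$. Both the upper and the lower bounds come from one extremal problem for Blaschke products.
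\end{abstract}

\maketitle

\section{Introduction}

\subsection{Objective and background}

For $\al\in(0,2)$ and $\theta=(\beta,\sig,m)$, the stable law $S^0_\al(\beta,\sig,m)$ of \cite{Nol20} has a density $f_{\al,\theta}$ and the characteristic function $\vp=e^{\psi}$, where for $t>0$
\begin{equation}\label{psi}
\psi(t;\al,\theta)=imt-(\sig t)^\al+i\beta\,\mathsf t_\al\frac{(\sig t)^\al-\sig t}{\al-1},
\qquad \mathsf t_\al:=(\al-1)\tan\frac{\pi\al}2 .
\end{equation}
At $\al=1$ this is read by continuity; $\mathsf t_\al$ is analytic and non-zero on $(0,2)$. We observe
\begin{equation}\label{model}
Y_j=m_j+\sig_j\epsilon_j,\qquad \epsilon_j\sim S^0_{\al_0}(\beta_j,1,0)\ \text{independent},\qquad j=1,\dots,n.
\end{equation}
The true index $\al_0$ lies in a compact interval $A\subset(0,2)$. The triples $\theta_j=(\beta_j,\sig_j,m_j)$ are unknown and arbitrary points of
\[
\Theta=[-b,b]\times[\underline\sig,\overline\sig]\times[-M,M],
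\qquad 0\le b\le1,\quad 0<\underline\sig<\overline\sig,\quad M>0 .
\]
They may thus be any bounded functions of any covariates, observed or not. We put $d:=1$ in the skewed case $b>0$ and $d:=2$ in the symmetric case $b=0$. Our objective is to estimate $\al_0$. In the skewed case this is a Neyman--Scott problem \cite{NeySco48} with three incidental parameters per observation.

The starting point is the work of Kawamo and Masuda \cite{KawMas24} on the case $m_j=X_j\cdot\mu$ with constant $\sig$ and $\beta$; see also \cite{KawMas26}. They isolate the index in three steps. A Cauchy quasi-likelihood fit removes the location, differencing the residuals removes the skewness, and a ratio of fractional moments removes the scale. The outcome is a $\sqrt n$-consistent estimator that avoids the costly likelihood methods of \cite{Mat21,NolOje13}. Each step needs a correct model for the quantity it removes. In applications, however, scale and skewness also vary with covariates \cite{LamLin99}. We ask whether all three can be removed with no model at all, and at what price.

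The earlier results known to us either keep some structure or give much slower rates. Todorov \cite{Tod15} eliminates a varying drift and scale from high-frequency data by differencing and self-normalization, which requires them to change little between neighboring observations. Tail-index estimators tolerate heteroscedasticity \cite{EinHaaZho16}, but under second-order tail conditions alone a power of $n$ must be lost \cite{HalWel84}. In convolution models with partially known symmetric stable noise and a signal restricted through its smoothness, the available rates are logarithmic \cite{ButMat05,ButMatPou08}.

We show that the minimax rate in \eqref{model} is
\begin{equation}\label{rate}
n^{-1/2}\exp\{(1+o(1))\,e_n(\al_0)\},\qquad e_n(\al):=\sqrt{\frac{\al\log n}{2d}} .
\end{equation}
The price is therefore smaller than every power of $n$ and larger than every power of $\log n$.

A finer picture appears when one value of the index is examined. For $\al$ in the interior of $A$, let $r_n(\al)$ be the infimum of those $r$ for which some test of
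\[
\al_0=\al\qquad\text{against}\qquad \al_0\in A,\ |\al_0-\al|\ge r
\]
has both error probabilities at most $1/4$ for all $\bm\theta=(\theta_j)\in\Theta^n$. We call $\al$ \emph{resonant} if it is rational and $(\al,d)\ne(1,1)$, and then write $\al/d=p/q$ in lowest terms. We call $\al$ \emph{non-resonant} if $(\al,d)=(1,1)$, or if $\al$ is irrational and
\begin{equation}\label{dioph}
\sum_{k=1}^N\log\frac1{\dist(k\al,\mathbb Z)}=o(N^2).
\end{equation}
Every non-Liouville irrational, and hence almost every $\al$, satisfies \eqref{dioph}. We prove that $r_n(\al)$ is given by \eqref{rate} at non-resonant points, while at resonant points
\[
r_n(\al)\asymp n^{-1/2}(\log n)^{p-(\al\wedge1)/2}.
\]
Table \ref{tab} gives examples.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\hline
$\al$ & skewed noise & symmetric noise\\
\hline\hline
$1/2$ & $(\log n)^{3/4}$ & $(\log n)^{3/4}$\\
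$1$ & $\exp\{(1+o(1))\sqrt{(\log n)/2}\}$ & $(\log n)^{1/2}$\\
$4/3$ & $(\log n)^{7/2}$ & $(\log n)^{3/2}$\\
$3/2$ & $(\log n)^{5/2}$ & $(\log n)^{5/2}$\\
almost every $\al$ & $\exp\{(1+o(1))\sqrt{(\al/2)\log n}\}$ & $\exp\{(1+o(1))\sqrt{(\al/4)\log n}\}$\\
\hline
\end{tabular}
\medskip
\caption{The order of $\sqrt n\,r_n(\al)$.}\label{tab}
\end{table}

The reason is that $1-\re\vp(t)$ is a series in the powers $t^{k\al+l}$, whose coefficients depend on the incidental parameters. An estimating function has to annihilate these powers. The number of distinct exponents below $K$ is of order $K^2$ for irrational $\al$, but only of order $K$ for rational $\al$. At $\al=1$, skewness produces logarithms that restore the count $K^2$.

Several tools are borrowed. Bias cancellation by combining frequencies of the empirical characteristic function appears in \cite{JacTod14}. Blaschke products are the classical tool for systems of powers, as in the M\"untz--Sz\'asz theorem \cite{BorErd95}. Our choice of zeros solves a constrained equilibrium problem of the type introduced by Rakhmanov \cite{Rak96}. The duality between estimating functions and two-point bounds follows the idea of \cite{DonLiu91,PolWu19}. Diophantine properties are known to matter for the supremum of a stable process \cite{Kuz11} and for polynomial inequalities on exponential curves \cite{ComPol10}.

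\subsection{Outline and summary}

Section \ref{sec:B} describes the exponents and estimates the associated Blaschke products. Section \ref{sec:upper} constructs the estimator and the tests (Theorem \ref{thm:upper}). Section \ref{sec:lower} proves the matching lower bounds and the main result (Theorem \ref{thm:main}). The results are asymptotic, and no claim is made about finite-sample performance.

Throughout, $n$ and $K$ are large, and $C$ is a constant that may change from line to line. We write $x\lesssim y$ for $x\le Cy$. Constants may depend on $A$ and $\Theta$, but not on $n$, $K$ or $\bm\theta$. They are uniform over $\al$ in a compact neighborhood $A^+\subset(0,2)$ of $A$, except in statements about a resonant $\al$ and in Section \ref{sec:lower}, where $\al$ is fixed.

\section{Exponents and Blaschke products}\label{sec:B}

Fix $c_0\in(0,1/8]$ such that $2(\al\wedge1)\ge\al+8c_0$ on $A^+$. Let $\mci$ consist of the pairs $(k,l)\ne(0,0)$ of non-negative integers with $l$ even, together with all pairs with $k\ge1$ if $d=1$. List the numbers $k\al+l$, $(k,l)\in\mci$, with multiplicity as $\lam_1\le\lam_2\le\cdots$. Put
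\[
\kappa:=\frac1{d\al},\qquad s_i:=\sqrt{2i/\kappa},\qquad \tau:=\frac1{\al\vee1}.
\]
Counting lattice points in a triangle gives $\#\{i:\lam_i\le s\}=\kappa s^2/2+O(1+s)$. Hence $[s,s+1]$ contains $O(1+s)$ of the $\lam_i$, and for a constant $C_0$,
\begin{equation}\label{lam}
\lam_1=\al,\qquad \lam_2\ge\al+8c_0,\qquad |\lam_i-s_i|\le C_0 .
\end{equation}

\begin{lem}\label{lem:cf}
The following hold uniformly in $(\al,\theta)\in A^+\times\Theta$.
\begin{enumerate}
\item For $j\le2$ and $0<\rho\le c_0$, we have $\p_\al^j\psi(t)=\int t^w\pi_j(dw)$. Here $\pi_j$ is a complex measure of total variation $O(\rho^{-1-j})$, supported within distance $\rho$ of $\{\al,1\}$.
\item For $j\le2$ and $k\le3$, we have $|(t\p_t)^k\p_\al^j\{\vp(t)-e^{-t^2}\}|\lesssim\min(t^{\al/2+3c_0},t^{-2})$.
\item For $t\le1$, we have $1-\re\vp(t)=(\sig t)^\al+O(t^{\al+6c_0})$. If $Y$ has density $f_{\al,\theta}$, then $P[|Y|>y]\lesssim y^{-\al}$.
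\item For $N\ge1$, the function $\re(\psi^N)$ is a linear combination of the functions $t^{\lam}\log^rt$, where $\lam=k\al+l$ with $(k,l)\in\mci$ and $k+l=N$, and $r$ is less than the multiplicity of $\lam$. Only $r=0$ occurs unless $(\al,d)=(1,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Take the boundary of the union of the discs of radius $\rho$ around $\al$ and $1$. Integrating over it gives
\[
\frac{s^\al-s}{\al-1}=\frac1{2\pi i}\oint\frac{s^w\,dw}{(w-\al)(w-1)} .
\]
Cauchy's formula represents $s^\al$ and $s$ on the same contour, and differentiation in $\al$ gives (1).

With $\rho=c_0$ we obtain $|(t\p_t)^k\p_\al^j\psi|\lesssim t^{\al/2+3c_0}+t^3$. Since $|\vp(t)|=e^{-(\sig t)^\al}$, this yields (2) and the expansion in (3). The tail bound follows from $P[|Y|>y]\le y\int_0^{2/y}(1-\re\vp)\,dt$.

For (4), expand the power in \eqref{psi}. If $d=2$, odd powers of $imt$ do not contribute to the real part. If $d=1$ and $\al\ne1$, the coefficient of $t$ in $\psi$ is imaginary, so the pair $(0,N)$ is absent for odd $N$. If $(\al,d)=(1,1)$, we get $t^N$ times a polynomial in $\log t$, of degree at most $N$ for even $N$ and at most $N-1$ for odd $N$. The multiplicity of $N$ is $N+1$ and $N$, respectively.
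\end{proof}

Let $a\in[\al/4,\al/2]$ and $z_0:=\al-a$. Consider a sub-multiset $Z$ of $\{\lam_i-a\}$ that contains $z_0$ and satisfies $\sum_{\zeta\in Z}1/\zeta<\infty$. Define
\[
B(z):=\prod_{\zeta\in Z}\frac{\zeta-z}{\zeta+z}\quad(\re z>0),
\qquad S(x):=\sum_{\zeta\in Z}\frac{2\zeta}{\zeta^2+x^2}\quad(x>0).
\]
The function $S$ is positive and decreasing.

\begin{lem}\label{lem:B}
We have $|B(z)|\le\exp\{-S(|z|)\re z\}$ and $-B'(z_0)\asymp e^{-z_0S(1)}$. Moreover, $S(1)-S(x)\lesssim x$ for $x\ge1$.
\end{lem}

\begin{proof}
The first claim follows from
\begin{equation}\label{green}
\log\Big|\frac{\zeta+z}{\zeta-z}\Big|=\artanh\frac{2\zeta\re z}{\zeta^2+|z|^2}\ge\frac{2\zeta\re z}{\zeta^2+|z|^2}.
\end{equation}
By \eqref{lam}, $z_0$ is the smallest zero and is simple. Every other zero satisfies
\[
\log\frac{\zeta+z_0}{\zeta-z_0}=\frac{2z_0\zeta}{\zeta^2+1}+O(\zeta^{-3}),
\]
and $\sum\zeta^{-3}\lesssim1$. This gives the second claim. Finally, grouping the zeros into unit intervals,
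\[
S(1)-S(x)\le\sum_{\zeta\in Z}\frac{2x^2}{\zeta(\zeta^2+x^2)}\lesssim\sum_{j\ge0}\frac{x^2}{j^2+x^2}\lesssim x .\qedhere
\]
\end{proof}

We need $B$ to be small at every $\lam_i-a$, with $|B'(z_0)|$ as large as possible. To this end we use all exponents up to about $K$ as zeros and thin out the others. Put
\[
\mu_K(s):=\kappa\big\{s-\sqrt{(s^2-K^2)_+}\big\},\qquad
Q_K(s):=\int_0^s\mu_K,\qquad D_K:=\frac{\pi^2\kappa K^2}4 .
\]
Let $Z_K$ be the multiset of those $\lam_i-a$ for which $\lfloor Q_K(s_i)\rfloor>\lfloor Q_K(s_{i-1})\rfloor$.

\begin{lem}\label{lem:ZK}
Let $Z=Z_K$.
\begin{enumerate}
\item $Z$ contains, with full multiplicity, every $\lam_i-a$ with $\lam_i\le K-C_0$.
\item $S(1)=\pi\kappa K+O(\log K)$. For $0<\eta<1$, the zeros above $K/\eta$ contribute $O(\eta K)$ to this sum.
\item Fix $C_1\ge1$. If $|z|\ge K-C_1$ and $|\arg z|\le C_1/K$, then $|B(z)|\le e^{-D_K+O(K\log K)}$.
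\item For all $x>0$, we have $|B(xe^{i/K})|\ge e^{-D_K-O(K\log K)}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $s_i\le K$, then $Q_K(s_i)=i$, which gives (1). Note that $\mu_K(s)\le\kappa\min(s,K^2/s)$. In particular $Q_K(s_i)-Q_K(s_{i-1})\le1$, so exactly $\lfloor Q_K(s_i)\rfloor$ of the first $i$ exponents are selected. By \eqref{lam},
\begin{equation}\label{disc}
\#\{\zeta\in Z:\zeta\le s\}=Q_K(s)+O(1+s\wedge K).
\end{equation}
Next, for $x>0$,
\begin{equation}\label{stiel}
\int_0^\infty\frac{2s\mu_K(s)}{s^2+x^2}\,ds
=\kappa\int_0^\infty\frac{\sqrt v-\sqrt{(v-K^2)_+}}{v+x^2}\,dv
=\pi\kappa\big(\sqrt{K^2+x^2}-x\big),
\end{equation}
as one checks by differentiating in $K^2$. Integration by parts with \eqref{disc} now gives the first part of (2). The second part follows in the same way from $\mu_K(s)\le\kappa K^2/s$.

Let $z=xe^{i\vartheta}$ with $0<\vartheta\le1$. By \eqref{green}, the function $k_z(s):=\log|(s+z)/(s-z)|$ is unimodal, with total variation $2\log\cot(\vartheta/2)$. Thus \eqref{disc} gives
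\[
-\log|B(z)|=\int k_z\mu_K\,ds+O(K\log(2/\vartheta)).
\]
Continuing \eqref{stiel} analytically, we find $\int k_z\mu_K\,ds=\re\int_0^z\Phi(w)\,dw$, where
\[
\Phi(w):=\pi\kappa\big(\sqrt{K^2-w^2}+iw\big)=\frac{\pi\kappa K^2}{\sqrt{K^2-w^2}-iw}.
\]
For $w$ in the first quadrant, both $\sqrt{K^2-w^2}$ and $-iw$ lie in the fourth quadrant, so $|\Phi(w)|\le\pi\kappa K^2/|w|$. Integrating along $[0,x]$ and then along the arc from $x$ to $z$, we obtain
\[
-\log|B(xe^{i\vartheta})|=\pi\kappa\int_0^{x\wedge K}\sqrt{K^2-s^2}\,ds+O\big(K^2\vartheta+K\log(2/\vartheta)\big).
\]
The main term is at most $D_K$, which proves (4). It equals $D_K+O(K)$ when $x\ge K-C_1$. By \eqref{green}, $|B(xe^{i\vartheta})|$ increases with $|\vartheta|$, so the choice $\vartheta=C_1/K$ proves (3).
\end{proof}

For resonant $\al$, let $Z_K^\circ$ be the set of distinct values $\lam_i-a\le K$, and put $\omega:=q/d=p/\al$.

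\begin{lem}\label{lem:res}
Let $\al$ be resonant and $Z=Z_K^\circ$. Then $S(1)=2\omega\log K+O(1)$, and
\[
e^{-CK}\le|B'(\zeta)|\le(C\zeta/K)^{2\omega\zeta},\qquad\zeta\in Z.
\]
\end{lem}

\begin{proof}
Since $p$ and $q$ are coprime, the values $\lam_i$ fill $\omega^{-1}\mathbb N$ up to finitely many points. This gives the formula for $S(1)$, and also
\[
S(\zeta)\ge\sum_{\zeta'\in Z,\ \zeta'\ge\zeta}\Big(\frac2{\zeta'}-\frac{2\zeta^2}{\zeta'^3}\Big)\ge2\omega\log\frac K\zeta-C .
\]
By \eqref{green}, $|B'(\zeta)|\le(2\zeta)^{-1}e^{1-\zeta S(\zeta)}$, and the upper bound follows. If $\zeta$ is the $i$th of the $N\asymp K$ zeros, then
\[
|B'(\zeta)|\ge\omega^{1-N}(i-1)!\,(N-i)!\,(2K)^{-N}\ge e^{-CK}.\qedhere
\]
\end{proof}

\section{Method of moments free of the incidental parameters}\label{sec:upper}

For a trial value $\al$, put $a:=\al/2-1/\log n$. We use one of two choices of the zeros $Z$ and of a frequency bound $T$.
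\begin{itemize}
\item[(I)] For any $\al\in A^+$: $Z=Z_K$ with $K=\pi^{-1}\sqrt{2\kappa^{-1}\log n}+(\log\log n)^2$, and $T=1$.
\item[(II)] For resonant $\al$: $Z=Z_K^\circ$ with $K=\log n$, and $T=c_1K^\tau$ with a small constant $c_1>0$.
\end{itemize}
Let $\Delta_n:=T^{z_0}|B'(z_0)|$. Lemmas \ref{lem:B}--\ref{lem:res} give
\begin{equation}\label{Delta}
\begin{aligned}
1/\Delta_n&=\exp\{e_n(\al)+O((\log\log n)^2)\}&&\text{in case (I)},\\
1/\Delta_n&\asymp(\log n)^{p-(\al\wedge1)/2}&&\text{in case (II)}.
\end{aligned}
\end{equation}

By the Paley--Wiener theorem, $B(z)/(1+z)^2$ is the Laplace transform of a real function $\mathsf h$ supported in $[0,\infty)$. Its norm in the Sobolev space $W^{1,2}(\R)$ is $O(1)$. With $h(t):=t^{-a}\mathsf h(-\log t)$, we have
\begin{equation}\label{H}
H(\lam):=\int_0^1h(t)\,t^{\lam-1}dt=\frac{B(\lam-a)}{(1+\lam-a)^2}\quad(\re\lam>a),
\qquad\int_0^1|h(t)|\,t^{a+c_0-1}dt\lesssim1 .
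\end{equation}
The estimating function is
\[
U_n(\al):=\frac1n\sum_{j=1}^ng(Y_j),\qquad g(y):=T^{-a}\int_0^1\{1-\cos(Tty)\}\,h(t)\frac{dt}t .
\]
Put $\rho_n:=\exp\{-(\log n)^{2/3}\}$.

\begin{lem}\label{lem:g}
Let $Y$ have density $f_{\al_0,\theta}$, with $|\al_0-\al|\le4\rho_n$ and $\theta\in\Theta$. In both cases {\rm(I)} and {\rm(II)},
\[
E[g(Y)^2]\lesssim1,\qquad E[g(Y)]=\gamma\,\Delta_n(\al-\al_0)+O(n^{-1/2}),
\]
where $\gamma=\gamma_n(\al,\al_0,\theta)$ lies between two positive constants.
\end{lem}

\begin{proof}
The function $g$ is even, and $g(e^s/T)=T^{-a}e^{as}\mathsf g(s)$, where $\mathsf g$ is the convolution of $\mathsf h$ with the integrable function $e^{-as}(1-\cos e^s)$. Hence $\|\mathsf g\|_{W^{1,2}}\lesssim1$. Since $\al_0\ge2a$, Lemma \ref{lem:cf}(3) gives $P[T|Y|>e^s]\lesssim T^{2a}e^{-2as}$ for all real $s$. Therefore
\[
E[g(Y)^2]\le T^{-2a}\int\big|(e^{2as}\mathsf g(s)^2)'\big|\,P[T|Y|>e^s]\,ds\lesssim1 .
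\]

By Fubini's theorem, $E[g(Y)]=J(\al_0)$, where
\begin{align}
J(\al')&:=T^{-a}\int_0^1\{1-\re\vp(Tt;\al',\theta)\}\,h(t)\frac{dt}t\notag\\
&=-T^{-a}\sum_{N\ge1}\frac1{N!}\int_0^1\re\{\psi(Tt;\al',\theta)^N\}\,h(t)\frac{dt}t .\label{J}
\end{align}
Lemma \ref{lem:cf} and \eqref{H} justify termwise integration and differentiation, and give $|J''|\lesssim T$ between $\al$ and $\al_0$. As $T\rho_n=o(\Delta_n)$, it suffices to prove
\begin{equation}\label{goal}
|J(\al)|\le n^{-1/2},\qquad J'(\al)=\sig^\al T^{z_0}H'(\al)+o(\Delta_n).
\end{equation}
Indeed, $-T^{z_0}H'(\al)\asymp\Delta_n$.

\medskip\noindent
\textit{Proof of \eqref{goal} in case} (I).
Suppose first that $|\al-1|>1/K$. Then $\psi$ is a combination of $t$ and $t^\al$ with coefficients $O(K)$. By Lemma \ref{lem:ZK}(1) and (3), each $H(\lam_i)$ is either zero or at most $e^{-D_K+O(K\log K)}$ in modulus. By Lemma \ref{lem:cf}(4), the $N$th integral in \eqref{J} at $\al'=\al$ is then bounded by
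\begin{equation}\label{term}
(CK)^Ne^{-D_K+O(K\log K)} .
\end{equation}
Suppose next that $|\al-1|\le1/K$. For $N\le K-C_0-1$ the integral vanishes, by Lemmas \ref{lem:cf}(4) and \ref{lem:ZK}(1). For larger $N$, Lemma \ref{lem:cf}(1) with $\rho=1/K$ writes it as $\re\int H(w_1+\dots+w_N)\,d\pi_0^{\otimes N}$, where $|w_1+\dots+w_N-N|\le2N/K$. So Lemma \ref{lem:ZK}(3) gives \eqref{term} again.

Summing over $N$, we get $|J(\al)|\le e^{-D_K+O(K\log K)}$ in either situation. This is at most $n^{-1/2}$, because $D_K-\frac12\log n\gtrsim K(\log\log n)^2$.

Since $H(\al)=0$, the term $N=1$ contributes $\sig^\al H'(\al)$ to $J'(\al)$. For $N\ge2$ we use Lemma \ref{lem:cf}(1) with $\rho=c_0$. The $N$th term of $J'(\al)$ is at most $C^N/(N-1)!$ times the supremum of $|B(z)|$ over $\re z\ge z_0+6c_0$ and $|z|\le4N$. By Lemma \ref{lem:B}, this supremum is at most
\[
e^{-(z_0+6c_0)S(4N)}\le C^Ne^{-6c_0S(1)}\Delta_n .
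\]
Since $S(1)\to\infty$, these terms sum to $o(\Delta_n)$.

\medskip\noindent
\textit{Proof of \eqref{goal} in case} (II).
Now $\al\ne1$ or $b=0$. Hence, for $\al'$ near $\al$,
\[
J(\al')=\sum_{(k,l)\in\mci}c_{kl}(\al')\,T^{k\al'+l-a}H(k\al'+l),
\]
where $c_{10}=\sig^{\al'}$ and $|c_{kl}|+|c_{kl}'|\le C^{k+l}/(k+l)!$. Write $z:=k\al+l-a$. From $\tau z\le k+l\lesssim z$ we obtain
\[
T^z(|c_{kl}|+|c_{kl}'|)\le(Cc_1)^z(K/z)^{\tau z}.
\]
For small $c_1$, the terms with $z>K$ therefore contribute at most $e^{-K}=1/n$ to $J(\al)$ and to $J'(\al)$.

A term with $z\le K$ contributes nothing to $J(\al)$, and it contributes $kc_{kl}T^zH'(z+a)$ to $J'(\al)$. The pair $(1,0)$ gives the main term in \eqref{goal}. Put $\nu:=2\omega-\tau>0$, so that $\Delta_n\asymp K^{-\nu z_0}$. All other pairs have $z\ge z_0+8c_0$. By Lemma \ref{lem:res}, their total is at most
\[
\sum k\,(Cc_1)^z(z/K)^{\nu z}\le\sum k\,(Cc_1)^z(z/K)^{\nu(z_0+8c_0)}\lesssim K^{-\nu(z_0+8c_0)}=o(\Delta_n).\qedhere
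\]
\end{proof}

We now define the estimator. The initial value is of the type used by Press \cite{Pre72}. Let $V_n(t):=n^{-1}\sum_j(1-\cos tY_j)$, and let $\tilde\al_n$ be the point of $A$ nearest to
\[
\log_2\{V_n(2n^{-1/4})/V_n(n^{-1/4})\}.
\]
Let $I_0$ be the closed interval of length $4\rho_n$ centered at a point of $\rho_n\mathbb Z$ nearest to $\tilde\al_n$. Given $I_i$, evaluate $U_n$ at its midpoint with the choice (I). Let $I_{i+1}$ be the closed left half of $I_i$ if the value is positive, and the closed right half otherwise. Finally, let $\hat\al_n$ be the midpoint of $I_{\lceil\log_2n\rceil}$. The construction uses $\Theta$ only through $d$.

\begin{thm}\label{thm:upper}
There is a constant $C$ such that
\[
\sup_{\al_0\in A}\sup_{\bm\theta\in\Theta^n}
P_{\al_0,\bm\theta}\Big[\sqrt n\,|\hat\al_n-\al_0|>\exp\{e_n(\al_0)+C(\log\log n)^2\}\Big]\to0 .
\]
Furthermore, $r_n(\al)\lesssim1/(\sqrt n\,\Delta_n)$ in both cases {\rm(I)} and {\rm(II)}.
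\end{thm}

\begin{proof}
By Lemma \ref{lem:cf}(3),
\[
E[V_n(t)]=\frac{t^{\al_0}}n\sum_{j=1}^n\sig_j^{\al_0}\,\{1+O(t^{6c_0})\},
\]
and the variance of $V_n(t)$ is at most $2E[V_n(t)]/n$. At $t\asymp n^{-1/4}$, the relative bias and the relative standard deviation are thus bounded by a negative power of $n$. Hence $|\tilde\al_n-\al_0|\le\rho_n$ with probability tending to one uniformly. On this event $\al_0\in I_0$.

Let $2r:=n^{-1/2}\exp\{e_n(\al_0)+C(\log\log n)^2\}$. For $i\le\lceil\log_2n\rceil$, consider the points $\al\in2^{-i}\rho_n\mathbb Z$ with $r<|\al-\al_0|\le r+2^{1-i}\rho_n$. They are non-random, and there are $O(\log n)$ of them in all. If $C$ is large, \eqref{Delta} gives $\sqrt n\,r\Delta_n\ge\log n$ at each of them. By Lemma \ref{lem:g} and Chebyshev's inequality, with probability $1-O(1/\log n)$ the value $U_n(\al)$ has the sign of $\al-\al_0$ at all these points.

On the two events, every $I_i$ meets $[\al_0-r,\al_0+r]$, by induction. Indeed, if the midpoint of $I_i$ lies in this interval, both halves meet it. Otherwise the midpoint is one of the points above, and the correct half is kept. Hence $|\hat\al_n-\al_0|\le r+4\rho_n/n\le2r$.

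For the last claim, reject $\al_0=\al$ when $|\tilde\al_n-\al|>\rho_n$ or $|U_n(\al)|>C_2n^{-1/2}$. By Lemma \ref{lem:g}, the level is at most $1/8$ for large $C_2$. Alternatives with $|\al_0-\al|>2\rho_n$ are detected by $\tilde\al_n$. By Lemma \ref{lem:g} again, those with $C_3/(\sqrt n\,\Delta_n)\le|\al_0-\al|\le2\rho_n$ are detected with probability at least $7/8$ for large $C_3$.
\end{proof}

\begin{rem}
The proof uses only the mean and the variance of each summand. It therefore applies also when $\theta_j\in\Theta$ is a function of the past and $Y_j$ has conditional density $f_{\al_0,\theta_j}$, with Chebyshev's inequality applied to martingales. This covers nonlinear autoregressions whose conditional location, scale and skewness are unknown and take values in $\Theta$.
\end{rem}

\section{Lower bounds and optimal rates}\label{sec:lower}

Fix a resonant or non-resonant $\al$ in the interior of $A$, and fix $\eta\in(0,1/4)$. Constants may now depend on $\eta$, except those in $O(\eta)$. By rescaling the data, we may assume $\underline\sig<1<\overline\sig$.

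Let $\mch:=L^2(\R,(1+|y|)^{1+\al}dy)$, with norm $\|\cdot\|$. Note that $\|\cdot\|_{L^1}\lesssim\|\cdot\|$. For an integrable $\phi\in C^3(0,\infty)$, put
\[
\phi^\sharp:=\sum_{k=0}^3|(t\p_t)^k\phi|,\qquad\|\phi\|_*^2:=\int_0^\infty\phi^\sharp(t)^2(1+t^{-1-\al})\,dt .
\]

\begin{lem}\label{lem:F}
The function $\hat\phi(y):=\int_0^\infty\phi(t)e^{-ity}dt$ satisfies $\|\hat\phi\|\lesssim\|\phi\|_*$. Consequently, uniformly in $\theta\in\Theta$ and for small $|r|$,
\begin{equation}\label{taylor}
\|f_{\al,\theta}\|+\|\p_\al f_{\al,\theta}\|\lesssim1,\qquad
\|f_{\al+r,\theta}-f_{\al,\theta}-r\p_\al f_{\al,\theta}\|\lesssim r^2 .
\end{equation}
\end{lem}

\begin{proof}
Split the integral with a smooth cutoff at $t\asymp1/|y|$, and integrate the outer part by parts three times. This gives
\[
|\hat\phi(y)|\lesssim|y|^{-1}\int_0^\infty\phi^\sharp(s/|y|)\min(1,s^{-3})\,ds .
\]
By Minkowski's inequality,
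\[
\Big(\int|\hat\phi|^2|y|^{1+\al}dy\Big)^{1/2}\lesssim\|\phi\|_*\int_0^\infty s^{\al/2}\min(1,s^{-3})\,ds\lesssim\|\phi\|_* .
\]
Plancherel's identity bounds the unweighted norm. Now \eqref{taylor} follows from Fourier inversion and Lemma \ref{lem:cf}(2).
\end{proof}

Let $\Pi$ be the law of $(0,1,m)\in\Theta$, where $m$ is the mean of $\lceil\log n\rceil$ independent uniform variables on $[-M/2,M/2]$. For a signed measure $\Gamma$ on $\Theta$, write $f_\al\Gamma:=\int f_{\al,\theta}\,\Gamma(d\theta)$. We will approximate
\[
\dot f:=\int\p_\al f_{\al,\theta}\,\Pi(d\theta)
\]
by functions $f_\al\Gamma$, so that a change of the index is imitated by a change of the incidental parameters.

In this section $a=z_0=\al/2$, and $T=C_*(\log n)^\tau$ with a large constant $C_*$. The multiset $Z$ is finite and is chosen as follows.
\begin{itemize}
\item For non-resonant $\al$: $Z=Z_K\cap(0,K/\eta]$, where $D_K=(\frac12-2\eta)\log n$.
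\item For resonant $\al$: $Z=Z_K^\circ$, where $K=c_*\log n$ with a small constant $c_*>0$.
\end{itemize}
Put $\Delta_n^*:=T^{z_0}|B'(z_0)|$. By Lemmas \ref{lem:B}--\ref{lem:res}, in the respective cases,
\begin{equation}\label{Delta*}
1/\Delta_n^*=\exp\{(1+O(\eta)+o(1))\,e_n(\al)\},\qquad
1/\Delta_n^*\asymp(\log n)^{p-(\al\wedge1)/2}.
\end{equation}
The next lemma says that no nearly unbiased estimating function is essentially more sensitive to the index than those of Section \ref{sec:upper}.

\begin{lem}\label{lem:key}
Put $\delta_n:=n^{-1/2+\eta}$. Let $\mcg$ be a real linear functional on $\mch$ of norm at most one, such that $\sup_{\theta\in\Theta}|\mcg(f_{\al,\theta})|\le\|\dot f\|\delta_n$. Then $|\mcg(\dot f)|\lesssim\Delta_n^*$.
\end{lem}

\begin{proof}
Extend $\mcg$ complex-linearly, and let $\la\phi\ra$ be its value at the function $y\mapsto\pi^{-1}\int_0^\infty\phi(t)\cos(ty)\,dt$. By Lemma \ref{lem:F}, $|\la\phi\ra|\lesssim\|\phi\|_*$.

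\medskip\noindent
\textit{Step 1: a function in the Hardy space.}
The characteristic function of $f_\al\Pi$ is $W_0(t)=\mathsf s(t)e^{-t^\al}$, where
\[
\mathsf s(t):=\Big\{\frac{\sin(Mt/2N_0)}{Mt/2N_0}\Big\}^{N_0},\qquad N_0:=\lceil\log n\rceil .
\]
For $k\le3$ we have $|\mathsf s^{(k)}(t)|\lesssim\min\{1,(2N_0/Mt)^{N_0-3}\}$. If $C_*$ is large, then on $t\ge T/2$
\begin{equation}\label{cut}
e^{-t^\al/4}\max_{k\le3}|\mathsf s^{(k)}(t)|\lesssim1/n .
\end{equation}
Here the first factor is used when $\al\ge1$, and the second when $\al<1$. Take a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
\[
W(t):=W_0(t)\chi(t/T),\qquad G(\lam):=\la Wt^\lam\ra,\qquad F(z):=\frac{G(\al/2+z)}{T^z(1+z)^3}.
\]
Then $F$ is analytic on $\re z>0$. By \eqref{cut},
\begin{equation}\label{target}
\mcg(\dot f)=-\la W_0\,t^\al\log t\ra=-G'(\al)+O(1/n).
\end{equation}

For $x>0$ and a continuous compactly supported function $\xi$, we have $\int F(x+iy)\xi(y)\,dy=\la Wt^{\al/2}\phi\ra$, where
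\[
\phi(t):=\int(t/T)^{x+iy}(1+x+iy)^{-3}\xi(y)\,dy .
\]
Plancherel's identity gives $\int_0^T(\phi^\sharp)^2\,dt/t\lesssim\|\xi\|_{L^2}^2$, uniformly in $x$. Since $W^\sharp\lesssim e^{-t^\al/2}$, it follows that $\|Wt^{\al/2}\phi\|_*\lesssim\|\xi\|_{L^2}$. Thus $F$ has norm $O(1)$ in the Hardy space $H^2$ of the right half-plane.

\medskip\noindent
\textit{Step 2: smallness at the exponents.}
Let $\ell(t):=t^\al$ and $L:=\log n$, except that $\ell(t):=t\log t$ and $L:=(\log n)^2$ when $(\al,d)=(1,1)$. Define
\[
u(v):=\big\la W\{e^{v_2t^\al}\cos(v_1t+v_3\ell(t))-1\}\big\ra,
\]
where the variable $v_3$ is omitted if $d=2$.

Let $v$ lie in a small real cube $\max|v_i|\le c\le1/4$. By \eqref{psi}, the function $W_0\exp\{v_2t^\al\pm i(v_1t+v_3\ell)\}$ is the characteristic function of a mixture of the densities $f_{\al,\theta}$, $\theta\in\Theta$. The hypothesis and \eqref{cut} therefore give $|u|\lesssim\delta_n$ on this cube.

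On the other hand, $u$ is entire. Since $T+T^\al\lesssim\log n$, it is bounded by $e^{CL}$ on the complex unit polydisc. By Cauchy's estimates, its Taylor polynomial of degree $\lceil C'L\rceil$ approximates it within $1/n$ on the cube, for a large constant $C'\ge1$. V.~Markov's inequality \cite{Riv90} states that $|P^{(r)}(0)|\le N^r\max_{[-1,1]}|P|$ for polynomials $P$ of degree at most $N$. Applying it in each variable, we find that all derivatives of $u$ at $0$ of total order $N\in[1,L]$ are bounded by $(CL)^N\delta_n$.

When $l+r$ is even and $(j,l,r)\ne0$,
\[
\p_{v_1}^l\p_{v_2}^j\p_{v_3}^ru(0)=\pm\la Wt^{j\al+l}\ell^r\ra .
\]
If $(\al,d)\ne(1,1)$ and $(k,l)\in\mci$, we obtain $G(k\al+l)$ by taking $r=l\bmod2$ and $j=k-r$. If $(\al,d)=(1,1)$ and $r$ is less than the multiplicity of the integer $N$, we obtain $G^{(r)}(N)$ by taking $l=r\bmod2$ and $j=N-r-l\ge0$. Consequently,
\begin{equation}\label{small}
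|G^{(r)}(k\al+l)|\le(CL)^{k+l}\delta_n,\qquad(k,l)\in\mci,\quad k+l\le L .
\end{equation}
This holds for $r=0$, and for every $r$ below the multiplicity when $(\al,d)=(1,1)$. In particular, $|F(z_0)|\lesssim L\delta_n$.

\medskip\noindent
\textit{Step 3: interpolation.}
The rational function $1/\{(z-z_0)B(z)\}$ vanishes at infinity, has its poles in $Z$, and has norm $O(1)$ in $L^2(i\R)$. By partial fractions, Cauchy's formula for $H^2$ and Step 1,
\begin{equation}\label{res}
\sum_\zeta R_\zeta=O(1),\qquad R_\zeta:=\operatorname*{Res}_{z=\zeta}\frac{F(z)}{(z-z_0)B(z)},
\end{equation}
where $\zeta$ runs over the distinct points of $Z$. Since $|B''(z_0)|\lesssim1$ and $|B'(z_0)|=n^{-o(1)}$,
\[
R_{z_0}=\frac{F'(z_0)}{B'(z_0)}-\frac{F(z_0)B''(z_0)}{2B'(z_0)^2}=\frac{F'(z_0)}{B'(z_0)}+o(1).
\]
We claim that the other residues sum to $o(1)$. Granting this, \eqref{res} gives $|F'(z_0)|\lesssim|B'(z_0)|$. Hence
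\[
|G'(\al)|\lesssim T^{z_0}\{|F'(z_0)|+|F(z_0)|\log T\}\lesssim\Delta_n^*,
\]
and the lemma follows from \eqref{target}. As $Z$ has $O(\log n)$ points, it remains to bound each $R_\zeta$, $\zeta\ne z_0$, by a negative power of $n$.

\medskip\noindent
\textit{Step 4: the residues for resonant $\al$.}
The moves $(k,l)\mapsto(k\pm2q,l\mp2dp)$ preserve $k\al+l$ and the parity of $l$. We use them to make $l<2dp$ if $\al\ge1$, and to make $k\le2q$ if $\al<1$, keeping a positive $k$ positive. Thus each $\zeta+a$ equals $k\al+l$ for some $(k,l)\in\mci$ with $k+l\le\tau\zeta+C$. By \eqref{small} and the choice of $T$,
\[
|F(\zeta)|\le T^{-\zeta}(C\log n)^{\tau\zeta+C}\delta_n\le e^{CK}(\log n)^C\delta_n .
\]
The poles are simple, so Lemma \ref{lem:res} gives $|R_\zeta|\le e^{CK}(\log n)^C\delta_n$, with $C$ independent of $c_*$. For small $c_*$ this is at most $n^{-1/8}$.

\medskip\noindent
\textit{Step 5: the residues for non-resonant $\al$.}
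Now $K\asymp\sqrt{\log n}$, and all exponents involved have $k+l=O(K)$. Let $4\rho$ be the minimum of $z_0$ and the gaps between distinct points of $Z$. In computing $R_\zeta$, we may replace $F$ by its Taylor polynomial at $\zeta$ of degree one less than the multiplicity of $\zeta$ in $Z$. By \eqref{small} and Leibniz's rule, this polynomial is bounded by $e^{O(K\log K)}\delta_n$ on the circle $|w-\zeta|=\rho$.

To bound $B(w)$ from below on this circle, we compare $w$ with $w':=\zeta e^{i/K}$. Removing zeros increases $|B|$, so Lemma \ref{lem:ZK}(4) applies at $w'$. Since $|w-w'|\lesssim1$,
\[
\log\Big|\frac{B(w')}{B(w)}\Big|\le\sum_{\zeta'\in Z}\log\Big(1+\frac C{|\zeta'-w|}\Big)+\sum_{\zeta'\in Z}\frac C{\zeta'} .
\]
The last sum is $O(K)$. In the first sum, the points with $|\zeta'-\zeta|\ge1$ contribute $O(K\log K)$, because each unit interval contains $O(K)$ points of $Z$.

If $\al=1$, the remaining points are $O(K)$ copies of $\zeta$ and $\rho\asymp1$, so they contribute $O(K)$. If $\al$ is irrational, write $\zeta+a=k\al+l$ and $\zeta'+a=k'\al+l'$. A point with $0<|\zeta'-\zeta|<1$ has $k'\ne k$, and there are at most two such points for each $k'$. They satisfy
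\[
|\zeta'-w|\ge\tfrac12\dist((k'-k)\al,\mathbb Z).
\]
By \eqref{dioph}, they contribute $o(K^2)$. So does the point $\zeta$ itself, because \eqref{dioph} also gives $\log(1/\rho)=o(K^2)$.

We conclude that $1/|B(w)|\le e^{D_K+o(K^2)}=n^{1/2-2\eta+o(1)}$. Since $|w-z_0|\gtrsim1$, we get $|R_\zeta|\le n^{-\eta+o(1)}$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Consider the model \eqref{model}, and let $\al$ be an interior point of $A$.
\begin{enumerate}
\item If $\al$ is non-resonant, then
\[
r_n(\al)=n^{-1/2}\exp\Big\{(1+o(1))\sqrt{\frac{\al\log n}{2d}}\Big\}.
\]
\item If $\al$ is resonant and $\al/d=p/q$ in lowest terms, then
\[
r_n(\al)\asymp n^{-1/2}(\log n)^{p-(\al\wedge1)/2}.
\]
\item The exponent in Theorem \ref{thm:upper} is optimal on every non-degenerate interval $A'\subset A$. That is, for every $\varepsilon>0$ and every sequence of estimators $\al_n^*$,
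\[
\liminf_{n\to\infty}\sup_{\al_0\in A'}\sup_{\bm\theta\in\Theta^n}
P_{\al_0,\bm\theta}\Big[\sqrt n\,|\al_n^*-\al_0|>e^{(1-\varepsilon)e_n(\al_0)}\Big]\ge\frac14 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds in (1) and (2) follow from Theorem \ref{thm:upper} and \eqref{Delta}.

For the lower bounds, let $\mathcal C\subset\mch$ be the convex set of all $f_\al\Gamma$ with $\Gamma$ of total variation at most $1/\delta_n$. By the Hahn--Banach theorem,
\[
\dist(\dot f,\mathcal C)=\sup_{\|\mcg\|\le1}\Big\{\mcg(\dot f)-\delta_n^{-1}\sup_{\theta\in\Theta}|\mcg(f_{\al,\theta})|\Big\}.
\]
The expression in braces is negative unless $\mcg$ satisfies the hypothesis of Lemma \ref{lem:key}. Hence there is a $\Gamma$ of total variation $O(1/\delta_n)$ with
\begin{equation}\label{approx}
\|\dot f-f_\al\Gamma\|\lesssim\Delta_n^* .
\end{equation}
Since $\int\dot f\,dy=0$, this implies $|\Gamma(\Theta)|\lesssim\Delta_n^*$. Replacing $\Gamma$ by $\Gamma-\Gamma(\Theta)\Pi$, we may assume that $\Gamma(\Theta)=0$.

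Let $\Gamma=\Gamma_+-\Gamma_-$ be the Jordan decomposition. For a small constant $c_2>0$, put
\[
r:=\frac{c_2}{\sqrt n\,\Delta_n^*},\qquad s:=r\Gamma_+(\Theta)\le n^{-\eta+o(1)},
\]
and define the probability measures
\[
\Pi_0:=(1-s)\Pi+r\Gamma_+,\qquad\Pi_1:=(1-s)\Pi+r\Gamma_- .
\]
By \eqref{taylor},
\[
f_{\al+r}\Pi_1-f_\al\Pi_0=(f_{\al+r}-f_\al)\Pi_1-rf_\al\Gamma=r(\dot f-f_\al\Gamma)+O(r^2+rs)
\]
in $\mch$. Since $r+s=o(\Delta_n^*)$, \eqref{approx} shows that this difference has norm $O(c_2n^{-1/2})$.

The symmetric stable density is positive, with tails of order $|y|^{-1-\al}$ \cite{Nol20}. Hence $f_\al\Pi_0\ge\frac12f_\al\Pi\gtrsim(1+|y|)^{-1-\al}$, and the $\chi^2$-divergence of $f_{\al+r}\Pi_1$ from $f_\al\Pi_0$ is $O(c_2^2/n)$. For small $c_2$, the total variation distance between their $n$-fold products is less than $1/2$.

These products are the laws of $(Y_1,\dots,Y_n)$ under the indices $\al+r$ and $\al$, when the $\theta_j$ are drawn independently from $\Pi_1$ and $\Pi_0$, respectively. Every test between these two indices therefore errs with probability greater than $1/4$ for one of them and some $\bm\theta\in\Theta^n$. Thus $r_n(\al)\ge r$. By \eqref{Delta*}, this proves (2), and it proves (1) because $\eta$ is arbitrary.

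For (3), take a non-resonant $\al$ in the interior of $A'$, and take $\eta$ small compared with $\varepsilon$. Apply the preceding conclusion to the test that selects whichever of $\al$ and $\al+r$ is nearer to $\al_n^*$. When this test errs, $|\al_n^*-\al_0|\ge r/2$. For large $n$ we have $\sqrt n\,r/2>e^{(1-\varepsilon)e_n(\al_0)}$ at both values of $\al_0$, which proves (3).
\end{proof}

\begin{rem}[Liouville indices]
Some condition such as \eqref{dioph} is necessary in (1). At a resonant $\al$, the test of Theorem \ref{thm:upper} has both error probabilities at most $1/8$. By \eqref{taylor}, for large $n$ it remains valid for every null value within $n^{-2}$ of $\al$. Hence, for each $n_0$, the set of indices with $\sqrt n\,r_n\le\exp\{(\log n)^{1/4}\}$ for some $n\ge n_0$ contains a dense open subset of $A$. By Baire's theorem, the formula in (1) fails on a dense $G_\delta$ set, although it holds almost everywhere. We have not determined the rate at the irrationals that violate \eqref{dioph}.
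\end{rem}

\begin{rem}[Common skewness]
Suppose that $\beta_j\equiv\beta\in[-b,b]$ is constant and unknown, as in \cite{KawMas24}, while $m_j$ and $\sig_j$ are arbitrary. This model contains the symmetric one and is contained in the skewed one. Its minimax rate therefore lies between \eqref{rate} with $d=2$ and \eqref{rate} with $d=1$. The logarithm of the loss relative to $n^{-1/2}$ is again of exact order $\sqrt{\log n}$, but our results determine its constant only up to the factor $\sqrt2$.
\end{rem}

\end{document}
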